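# A COMPOSITE NEWTON-RAPHSON FLOW FOR HOMOGENEOUS COMPLEX POLYNOMIAL SYSTEMS, AND THE EXACT VOLUMES OF ITS BASINS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Hart and Motzkin [10] wanted a way of solving simultaneous equations that gives no equation precedence over the others. They correct an approximation by a weighted sum of the Newton-Raphson corrections of the separate equations. For a linear system they proved convergence from every starting point and identified the limit. For a nonlinear system they proved convergence only near a regular isolated solution, and they left the complex field for later work. We show that, for homogeneous polynomial equations in the complex field, a composite method can converge from almost every starting point, and that the proportion of starting points leading to each solution can be found exactly. The change required is to sum the corrections of all *subsystems*, with Gram determinants in the weights.

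Throughout, $f=(f_1,\dots,f_k)$ consists of homogeneous complex polynomials in $n+1$ variables, not all zero, with $1\le k\le n$. Their degrees $d_j\ge1$ have minimum $d_0$, maximum $d$ and product $\mathscr D$. The solutions of $f=0$ form a subset $Z$ of complex projective space $\mathbb P^n$. Volumes and random starting points refer to the unitarily invariant probability measure $\mu$ on $\mathbb P^n$.

In §§ 2 and 3 we construct a correction $\Delta(z)$, symmetric in the equations, which is obtained from $f$ and its first derivatives at $z$ in $O(n^4)$ operations. Section 4 proves a conservation law for a variant whose weights contain a parameter. The main result, Theorem 5.1, concerns the flow $dz/d\tau=\Delta(z)$ and assumes nothing about rank or genericity. It gives the following.

(a) Almost every trajectory has finite length and tends to a solution.

(b) If $k=n$, the basin of an isolated solution of multiplicity $N$ has volume exactly $N/\mathscr D$. Thus all simple solutions have equal basins, however they are placed or conditioned. If $k<n$ and $\dim Z=n-k$, the limit of a random trajectory is uniformly distributed on $Z$, components being counted with multiplicity.

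(c) The speed never exceeds $\frac12\sqrt{k/d_0}$. For $0<\epsilon\le M$, where $M$ is the root mean square of $\|f\|$ on the unit sphere, the mean time during which $\|f\|\ge\epsilon$ is at most $\log(M/\epsilon)+\frac12\log k+2$.

The time in (c) is essentially that of the continuous Newton method, whose speed is in general unbounded. The exact statement (b) belongs to the flow; for iterations we prove approximate forms of it. If $k=n$ and all solutions are simple, the iteration with a small constant factor $\rho$ converges almost everywhere, and its basins become equal as $\rho\to0$ (Corollary 5.1). Section 6 gives, for every normalized system with $k=n$, a small arc method that reaches each component of the set where the residual is below $\epsilon$ with the correct probability, up to a factor $1\pm2\delta$. It takes a number of steps polynomial in $n,d,1/\epsilon,1/\delta$, although these probabilities may be exponentially small. Nothing is claimed about real solutions, or about the original weights of [10].

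Convergence from almost every point is known for other methods. Hirsch and Smale [11] obtained it for versions of the continuous Newton method. McMullen [18] showed that no complex rational iteration is generally convergent for polynomials of degree at least four, while Shub and Smale [22] constructed generally convergent iterations using conjugation, as ours does. The sizes of basins are harder to control. They are estimated for Newton's method in one variable by Hubbard, Schleicher and Sutherland [13], and they enter the analysis of a Newton homotopy by Armentano and Shub [1]. We know of no earlier descent method for two or more nonlinear equations whose basins have been measured for every system.

The closest precedents concern one equation. For $k=n=1$ our trajectories are those of gravitational allocation, whose basins have equal areas; see Sodin and Tsirelson [23], Nazarov, Sodin and Volberg [21], and Holden, Peres and Zhai [12]. For one smooth hypersurface they are the curves underlying Biran's decomposition [3]. Gravitational allocation exists in higher dimensions [8], but its field is built from the positions of the points, which here are the unknowns. The volume argument in § 5 is taken from [8] and [12].

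The differential forms in § 4 are Gaussian Thom forms of the kind introduced by Mathai and Quillen [17]. Integration over their parameter is a transgression in the manner of Bott and Chern [6], and passing from a family of volume forms to a flow is Moser's device [19]. Related flows are used for degenerations of varieties [9]. Our contribution is to recognize the resulting velocity as an average of Newton-Raphson corrections and to draw the consequences for solving equations.

Continuation from an auxiliary solved system is a different way to obtain an equidistributed solution, and it has polynomial average cost [2], [7], [15]. The present method uses no auxiliary system. We do not claim that it finds a single solution faster.

**2. The corrections for subsystems.** A point of $\mathbb P^n$ will be represented by a unit column vector $z$, at which $f$ is evaluated, and $[y]$ denotes the point represented by $y\ne0$. The chart $w\mapsto[z+w]$, $w\in z^\perp$, identifies the tangent space and its metric with $z^\perp$. In this chart
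$$d\mu=n!\,\pi^{-n}(1+\|w\|^2)^{-n-1}dw .$$
The derivative of a real function $\varphi$ along a tangent vector $v$ is written $\varphi'(v)$; thus $\varphi'(v)=2\operatorname{Re}\partial\varphi(v)$.

Let $J$ be the derivative of $f$ at $z$, restricted to $z^\perp$, with rows $J_j$. Define a column $b$, a matrix $L$ and the *residual* $r$ by
$$(2.1)\qquad b_j=f_j/\sqrt{d_j},\qquad L_j=J_j/\sqrt{d_j},\qquad r=\|b\|\le\|f\|/\sqrt{d_0}.$$
Then $(r^2)'(v)=2\operatorname{Re}b^*Lv$. For $S\subset\{1,\dots,k\}$, let $b_S$ and $L_S$ consist of the rows indexed by $S$, and put
$$(2.2)\qquad g_S=\det(L_SL_S^*),\qquad \Delta_S=-L_S^*(L_SL_S^*)^{-1}b_S .$$
We take $g_\emptyset=1$, and $\Delta_S=0$ if $S$ is empty or $g_S=0$. When $g_S\ne0$, $\Delta_S$ is the shortest vector satisfying the linearized equations of the subsystem $S$. For a single equation it is the projective form of the correction in [10, § 2]. Multiplying $z$ by a number of modulus one multiplies $\Delta_S$ by the same number, so $\Delta_S$ is a tangent vector to $\mathbb P^n$.

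For every nonempty $S$,
$$(2.3)\qquad g_S\Delta_S=-L_S^*\operatorname{adj}(L_SL_S^*)\,b_S .$$
Indeed, if $g_S=0$, the range of the adjugate lies in the kernel of $L_SL_S^*$, which is that of $L_S^*$. Hence the sums
$$e_s=\sum_{|S|=s}g_S,\qquad Y_s=\sum_{|S|=s}g_S\Delta_S$$
are real analytic on $\mathbb P^n$.

LEMMA 2.1. *Let $B=L^*L$ have eigenvalues $\lambda_1,\dots,\lambda_n$. Then $e_s$ is their $s$th elementary symmetric function, and*
$$(2.4)\qquad Y_s=-A_sL^*b\qquad(1\le s\le k),$$
*where $A_s$ has the eigenvectors of $B$ and the eigenvalues $\partial e_s/\partial\lambda_i$.*

*Proof.* For any matrix $H$ of the same shape as $L$, the sum $\sum_{|S|=s}\det(H_SL_S^*)$ is the $s$th elementary symmetric function of the eigenvalues of $HL^*$, and hence of $L^*H$. Taking $H=L$ proves the first assertion. Now take $H=L+x\,ba$, with $a$ an arbitrary row, and differentiate at $x=0$. By (2.3) the sum has derivative $-aY_s$. The symmetric function has derivative $\operatorname{tr}(A_sL^*ba)=aA_sL^*b$. This proves (2.4).

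NOTE 2.1. The subsystems need not be listed. The recursion $A_1=I$, $se_s=\operatorname{tr}(BA_s)$, $A_{s+1}=e_sI-BA_s$ gives all $e_s$ and $Y_s$ in $O(n^4)$ operations.

**3. Description of the method.** Given positive numbers $c_0,\dots,c_k$, form the weighted mean
$$(3.1)\qquad \Delta=\frac1q\sum_S c_{|S|}\,g_S\,\Delta_S,\qquad q=\sum_S c_{|S|}\,g_S .$$

LEMMA 3.1. *Let $\nu=\min_{1\le s\le k}c_{s-1}/c_s$. Then $\Delta=-AL^*b$, where $A=q^{-1}\sum_{s=1}^kc_sA_s$ has the eigenvectors of $B$ and eigenvalues $(\lambda_i+\nu_i)^{-1}$ with $\nu_i\ge\nu$. Consequently*
$$(3.2)\qquad -2r^2\le(r^2)'(\Delta)\le0,$$
$$(3.3)\qquad \|\Delta\|\le\|v\|+\frac{\|b+Lv\|}{2\sqrt\nu}\qquad\text{for every }v\in z^\perp .$$

*Proof.* Fix $i$, and let $\hat e_s$ be the elementary symmetric functions of the eigenvalues other than $\lambda_i$. Then $q=q'+\lambda_iq''$, where
$$q'=\sum_{s=0}^kc_s\hat e_s,\qquad q''=\sum_{s=1}^kc_s\hat e_{s-1}>0,\qquad q'\ge\nu q''.$$
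By Lemma 2.1 the $i$th eigenvalue of $A$ is $q''/q$, so $\nu_i=q'/q''$. It follows that $0\le LAL^*\le I$, which gives (3.2). Also $\|AB\|\le1$, and $\|AL^*\|^2=\max\lambda_i/(\lambda_i+\nu_i)^2\le1/(4\nu)$. Since $\Delta=ABv-AL^*(b+Lv)$, we obtain (3.3).

Thus (3.1) is a damped least squares correction in the sense of Levenberg [16], with a separate damping for each singular direction. When the $c_s$ form a geometric progression the dampings coincide; this case is a known identity of determinantal sampling [20].

We use two sets of weights. The *stationary* weights, defined outside $Z$, are
$$(3.4)\qquad c_0=1,\qquad c_s=\frac{(s-1)!\,(n-s)!}{n!\,\|f(z)\|^{2s}}\quad(s\ge1).$$
From now on $\Delta$, $q$ and $A$ refer to these. The second set contains a parameter $t>0$:
$$(3.5)\qquad c_s(t)=\frac{(n-s)!}{n!}\,t^{2s}\quad(s\ge0).$$
For it we write $\Delta^t$ and $q_t$, and we put $W_t=\Delta^t/t$. The field $W_t$ extends smoothly to $t=0$, where it vanishes. For (3.4) we have $\nu\ge\|f\|^2/k$, and for (3.5) we have $\nu\ge t^{-2}$. Hence (3.3), with $v=0$, gives
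$$(3.6)\qquad \|\Delta\|\le\tfrac12\sqrt{k/d_0},\qquad \|W_t\|\le r/2 .$$

**4. Weights depending on a parameter.** Define
$$(4.1)\qquad p_t=e^{-t^2\|f\|^2}q_t,\qquad p_0=1 .$$
The factorials in (3.5) are chosen for the sake of the following identity.

LEMMA 4.1. *For every smooth real function $\varphi$ on $\mathbb P^n$,*
$$(4.2)\qquad \frac{d}{dt}\int\varphi\,p_t\,d\mu=\int\varphi'(W_t)\,p_t\,d\mu .$$
*Equivalently, $\partial p_t/\partial t+\operatorname{div}(p_tW_t)=0$. Moreover*
$$(4.3)\qquad \int p_t\,d\mu=1,\qquad \int e^{t^2\|f\|^2/2}\,p_t\,d\mu\le2^k .$$

*Proof.* 1. Let $\omega=i\partial\bar\partial\log\|z\|^2$, so that $\mu=(\omega/2\pi)^n$, and let $u_j$ be the function $|f_j|^2$ on $\mathbb P^n$. In the chart at $z$ we have $u_j=|f_j(z+w)|^2(1+\|w\|^2)^{-d_j}$. At the center of the chart $\omega=i\sum dw_m\wedge d\bar w_m$. Regarding rows as $(1,0)$-forms, and putting $\beta_j=iL_j\wedge\bar L_j$, we find there
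$$\bar\partial u_j=d_jb_j\bar L_j,\qquad i\partial u_j\wedge\bar\partial u_j=d_ju_j\beta_j,\qquad i\partial\bar\partial u_j=d_j(\beta_j-u_j\omega).$$
The last equation shows that $\beta_j$ is a smooth form on $\mathbb P^n$. Let
$$\alpha_j=e^{-t^2u_j}(\omega+t^2\beta_j),\qquad \psi_j=\frac{2(1-e^{-t^2u_j})}{t\,d_j}.$$
Then $\bar\partial\psi_j=2te^{-t^2u_j}b_j\bar L_j$, and
$$(4.4)\qquad \frac{\partial\alpha_j}{\partial t}=2te^{-t^2u_j}(\beta_j-u_j\omega-t^2u_j\beta_j)=i\partial\bar\partial\psi_j .$$
Since $\alpha_j=\omega$ at $t=0$, each $\alpha_j$ is closed for all $t$.

2. If the $s\times n$ matrices $G$ and $H$ have rows $G_m$ and $H_m$, then
$$(4.5)\qquad \bigwedge_{m=1}^s(iG_m\wedge\bar H_m)\wedge\omega^{n-s}=\frac{(n-s)!}{n!}\det(GH^*)\,\omega^n .$$
Both sides are alternating and multilinear in the $G_m$ and in the $\bar H_m$, and the formula is immediate for coordinate rows. Expanding the product of the $\alpha_j$ therefore gives
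$$(4.6)\qquad \alpha_1\wedge\dots\wedge\alpha_k\wedge\omega^{n-k}=p_t\,\omega^n .$$

3. By (4.4), (4.6) and Stokes' theorem,
$$\frac d{dt}\int\varphi\,p_t\,\omega^n=-\sum_j\int i\partial\varphi\wedge\bar\partial\psi_j\wedge\bigwedge_{m\ne j}\alpha_m\wedge\omega^{n-k}.$$
After expansion the right side is
$$-\frac2t\int e^{-t^2\|f\|^2}\sum_{S\neq\emptyset}t^{2|S|}\sum_{j\in S}b_j\,i\partial\varphi\wedge\bar L_j\wedge\bigwedge_{m\in S\setminus\{j\}}\beta_m\wedge\omega^{n-|S|}.$$
Apply (4.5) to the term with indices $S,j$. The determinant that appears is that of $L_SL_S^*$ with its row $j$ replaced by $(\partial\varphi)L_S^*$. By Cramer's rule and (2.3), the sum over $j$ of these determinants multiplied by $b_j$ is
$$(\partial\varphi)L_S^*\operatorname{adj}(L_SL_S^*)b_S=-g_S\,\partial\varphi(\Delta_S).$$
The whole expression is thus $2\int\partial\varphi(W_t)\,p_t\,\omega^n$. Taking real parts proves (4.2).

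4. The choice $\varphi=1$ gives the first part of (4.3). The second follows from it, because $q_t\le2^kq_{t/\sqrt2}$ and hence $e^{t^2\|f\|^2/2}p_t\le2^kp_{t/\sqrt2}$.

The next lemma takes the place of a hypothesis on the rank of $J$.

LEMMA 4.2. *There are $C,\theta>0$, depending on $f$, such that at each $z\notin Z$ some $v\in z^\perp$ satisfies $\|v\|+\|b+Lv\|/r\le Cr^\theta$.*

*Proof.* Let $\eta(z)\le1$ be the minimum of the left side over $v$. It is a semialgebraic function on the part of the unit sphere where $r>0$. Suppose that $\eta$ does not tend to $0$ with $r$. By compactness and the curve selection lemma [5], there is an analytic arc $\gamma(x)$ on the sphere, with $r(\gamma(0))=0$, such that $r>0$ and $\eta\ge\eta_0>0$ along the arc for $x>0$. Write $b(\gamma(x))=x^m\hat b+O(x^{m+1})$, with $m\ge1$ and $\hat b\ne0$.

Let $w$ be the component of $d\gamma/dx$ in $\gamma(x)^\perp$. By Euler's identity the remaining component contributes $O(r)$ to $db/dx$. Thus $Lw=mx^{m-1}\hat b+O(x^m)$. The choice $v=-xw/m$ gives $\eta(\gamma(x))=O(x)$, a contradiction.

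Hence the bounded semialgebraic function $y\mapsto\sup\{\eta(z):0<r(z)\le y\}$ tends to $0$ with $y$. Its Puiseux expansion shows that it is at most $Cy^\theta$.

When $k=n$, the *multiplicity* $N(K)$ of a connected component $K$ of $Z$ is the number of solutions near $K$ of a generic system sufficiently close to $f$. For an isolated solution this is the usual multiplicity. When $k<n$ and $\dim Z=n-k$, the multiplicity of an irreducible component is that of its points of intersection with a generic $k$-dimensional projective subspace, as solutions of the restricted system.

THEOREM 4.1. *Let $z(t)$ solve $dz/dt=W_t(z)$, with $z(0)$ distributed according to $\mu$. Then $z(t)$ has density $p_t$. With probability one the trajectory has finite length and tends to a point of $Z$. The distribution $\mu_\infty$ of the limit has the following properties.*

(i) *If $k=n$, then $\mu_\infty(K)=N(K)/\mathscr D$ for every connected component $K$ of $Z$.*

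(ii) *If $k<n$ and $\dim Z=n-k$, then $\mu_\infty$ is the normalized volume on $Z$, each irreducible component being weighted by its multiplicity.*

*Proof.* 1. The flow of $W_t$ consists of diffeomorphisms of $\mathbb P^n$. By Lemma 4.1 and Liouville's formula, the product of $p_t(z(t))$ and the Jacobian of the flow is constant. So $z(t)$ has density $p_t$.

From (3.3) and Lemma 4.2,
$$\|\Delta^t\|\le Cr^\theta(1+tr)\le C't^{-\theta}e^{t^2\|f\|^2/2}.$$
Use this with (4.3) for $t\ge1$, and use (3.6) for $t\le1$. The mean length is then
$$(4.7)\qquad \int_0^\infty\!\!\int\|W_t\|\,p_t\,d\mu\,dt<\infty .$$
Thus the limit exists with probability one, and $p_t\mu\to\mu_\infty$ weakly. By (4.3), $\mu_\infty$ is carried by $Z$.

2. Outside $Z$, for $s\ge1$, we have $\int_0^\infty t^{2s-1}e^{-t^2\|f\|^2}dt=(s-1)!/(2\|f\|^{2s})$. Comparing (3.4) with (3.5), we obtain
$$(4.8)\qquad X:=\int_0^\infty p_tW_t\,dt=\frac q2\,\Delta,\qquad \int_0^\infty\big(p_t-e^{-t^2\|f\|^2}\big)\frac{dt}t=\frac{q-1}2 .$$
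By (4.7), $\|X\|$ is integrable. Integration of (4.2) over $t$ gives
$$(4.9)\qquad \int\varphi\,d\mu_\infty=\int\varphi\,d\mu+\int\varphi'(X)\,d\mu .$$

3. Let $k=n$, and let $\zeta$ be a simple solution. Near $\zeta$ we have $q_t=t^{2n}|\det J|^2/(n!\,\mathscr D)+O(t^{2n-2})$. Substitute $w=x/t$ in the chart at $\zeta$. Dominated convergence gives
$$\mu_\infty(\{\zeta\})=\frac1{\pi^n\mathscr D}\int_{\mathbb C^n}|\det J(\zeta)|^2e^{-\|J(\zeta)x\|^2}dx=\frac1{\mathscr D}.$$

For a general component $K$, choose $\varphi$ equal to $1$ near $K$ and to $0$ near $Z\setminus K$. Since $f$ does not vanish on the support of $\varphi'$, the right side of (4.9) varies continuously under small changes of the coefficients. A generic system has only simple solutions. For such a system near $f$, the left side is therefore the number of solutions near $K$ divided by $\mathscr D$. This proves (i), and also shows that $N(K)$ is well defined.

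4. Let $k<n$, and let $\Pi$ be a uniformly random $k$-dimensional projective subspace. Crofton's formula states that, for a smooth $(k,k)$-form $\chi$, the mean of $\int_\Pi\chi$ is $\int\chi\wedge(\omega/2\pi)^{n-k}$. The forms $\alpha_j$ are determined by $u_j$ and $\omega$, so they restrict to the corresponding forms for the square system $f|_\Pi$. By (4.6), $p_t\mu$ is the mean of the corresponding probability measures on the subspaces $\Pi$.

If $\dim Z=n-k$, then $Z\cap\Pi$ is finite for almost every $\Pi$. By (i) and bounded convergence, $\int\varphi\,d\mu_\infty$ is the mean of $\mathscr D^{-1}\sum_{\zeta\in Z\cap\Pi}\varphi(\zeta)$, with multiplicities. Crofton's formula for subvarieties identifies this mean with $\mathscr D^{-1}\int_Z\varphi\,(\omega/2\pi)^{n-k}$, again with multiplicities. This proves (ii).

**5. The stationary method.** Formula (4.8) allows us to remove the parameter.

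THEOREM 5.1. *Let $f$ be any system of $k\le n$ homogeneous complex polynomials of positive degrees, not all zero, and let $\Delta$ be given by (3.1) and (3.4). Every solution of*
$$(5.1)\qquad dz/d\tau=\Delta(z)$$
*that starts outside $Z$ exists for all $\tau\ge0$, has speed at most $\frac12\sqrt{k/d_0}$, and has nonincreasing residual $r$. For almost every starting point it has finite length and tends to a point of $Z$.*

*If the starting point has distribution $\mu$, the limit has the distribution $\mu_\infty$ of Theorem 4.1. In particular, when $k=n$, the basin of each connected component $K$ of $Z$ has volume $N(K)/\mathscr D$.*

*If $M^2=\int\|f\|^2d\mu$ and $0<\epsilon\le M$, the mean total time during which $\|f(z(\tau))\|\ge\epsilon$ is at most*
$$(5.2)\qquad \log(M/\epsilon)+\tfrac12\log k+2 .$$

*Proof.* 1. By (3.2), $r$ does not increase and cannot reach $0$ in finite time. With (3.6) this proves the assertions about every solution. Since $X=q\Delta/2$, the trajectories of (5.1) are those of $dz/d\sigma=X(z)$, with $d\tau=(q/2)\,d\sigma$.

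2. Applying (4.9) to functions supported outside $Z$, we find that
$$(5.3)\qquad \operatorname{div}X=1\quad\text{on }\mathbb P^n\setminus Z .$$
Let $\Phi_\sigma$ be the flow of $X$ on this open set, and let $\ell(z)$ be the forward lifetime of $z$. Backward trajectories exist for all time, since they remain in a compact set $\{r\ge r_0\}$ with $r_0>0$. Hence, for $\sigma\ge0$, $\Phi_\sigma$ maps $\{\ell>\sigma\}$ diffeomorphically onto $\mathbb P^n\setminus Z$, with Jacobian $e^\sigma$. For every nonnegative or integrable function $h$ it follows that
$$(5.4)\qquad \int\!\!\int_0^{\ell(z)}h(\Phi_\sigma z)\,d\sigma\,d\mu(z)=\int_0^\infty e^{-\sigma}d\sigma\int h\,d\mu=\int h\,d\mu .$$

The choices $h=1$ and $h=\|X\|$ show that almost every trajectory has finite lifetime and finite length. Such a trajectory has a limit, which lies in $Z$ because otherwise the trajectory could be prolonged. With $h=\varphi'(X)$, the inner integral in (5.4) is the value of $\varphi$ at the limit minus $\varphi(z)$. Comparison with (4.9) shows that the limit has distribution $\mu_\infty$.

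3. By (5.4) and (4.8), the mean time in question is
$$\int_{\|f\|\ge\epsilon}\frac q2\,d\mu\le\frac12+\int_0^\infty I(t)\frac{dt}t,\qquad I(t)=\int_{\|f\|\ge\epsilon}\big(p_t-e^{-t^2\|f\|^2}\big)d\mu .$$
The last integrand is nonnegative on all of $\mathbb P^n$, so (4.3) gives
$$I(t)\le\min\big(t^2M^2,\ 1,\ 2^ke^{-t^2\epsilon^2/2}\big).$$
Use these three bounds in turn on the intervals separated by $1/M$ and $\sqrt{2k}/\epsilon$. The contributions are at most $\frac12$, $\log(\sqrt{2k}\,M/\epsilon)$ and $(2/e)^k/(2k)$. Since $1+\frac12\log2+1/e<2$, (5.2) follows.

NOTE 5.1. If $k=n$ and $x>0$, then $\lceil\mathscr D(\log\mathscr D+x)\rceil$ independent starting points lead to all isolated solutions with probability at least $1-e^{-x}$. This follows from Theorem 5.1 because there are at most $\mathscr D$ such solutions, each with a basin of volume at least $1/\mathscr D$. Nonhomogeneous equations may be homogenized; solutions at infinity then receive their share.

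We next take finite steps with a constant factor $\rho$, as in [10].

COROLLARY 5.1. *Let $k=n$, and let all solutions be simple. There is a $\rho_0>0$, depending on $f$, such that for $0<\rho<\rho_0$ the sequence*
$$z^{(m+1)}=[\,z^{(m)}+\rho\,\Delta(z^{(m)})\,],$$
*with $\Delta=0$ on $Z$, converges geometrically to a solution for almost every $z^{(0)}$. The volume of each basin tends to $1/\mathscr D$ as $\rho\to0$.*

*Proof.* 1. Multiply all the weights (3.4) by $\|f\|^{2n}$. This shows that $A$ extends analytically over $Z$, where it equals $A_n/e_n=B^{-1}$. So $A$ is positive definite on all of $\mathbb P^n$, and $\Delta=-w+O(\|w\|^2)$ in the chart at a solution.

For small $\rho$, the map $\Psi(z)=[z+\rho\Delta(z)]$ is therefore a diffeomorphism. It multiplies $\|w\|$ by at most $1-\rho/2$ in a fixed ball about each solution. Since $(r^2)'(\Delta)=-2\Delta^*A^{-1}\Delta$, it also satisfies $r^2\circ\Psi\le r^2-c\rho\|\Delta\|^2$ for some $c>0$. Thus $\Delta(z^{(m)})\to0$ on every orbit.

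2. The zeros of $\Delta$ outside $Z$ form a compact set, on which $\operatorname{div}\Delta=2/q>0$ by (5.3). On a fixed neighborhood $V$ of this set, the Jacobian of $\Psi$ is at least $1+c'\rho$, with $c'>0$, for all small $\rho$. The points whose forward orbits stay in $V$ form a null set, since otherwise the images of that set would have unbounded volume. An orbit that enters none of the balls of part 1 eventually stays in $V$. Hence almost every orbit converges geometrically to a solution.

3. If the trajectory of (5.1) from $z$ tends to $\zeta$, then by the convergence of Euler's method the orbit of $z$ enters the ball about $\zeta$ for all small $\rho$. By Fatou's lemma, the volume of each basin has lower limit at least $1/\mathscr D$. These $\mathscr D$ volumes have sum $1$, which completes the proof.

For random equations of high degree the trajectories are short.

COROLLARY 5.2. *Let $k=n$, and let the $f_j$ be independent circular complex Gaussian polynomials with $E\,f_j(z)\overline{f_j(y)}=(y^*z)^{d_j}$. The length of the trajectory of (5.1), averaged over $f$ and the starting point, is at most $7\sqrt{n/d_0}$.*

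*Proof.* By (5.4) and unitary invariance, the mean length is $E\|X(z)\|$ at any fixed $z$. There the entries of $f$ and $L$ are independent standard complex Gaussian variables. Thus
$$E\,e_s=\binom ns^2s!,\qquad E\|f\|^{1-2s}=\frac{\Gamma(n-s+\frac12)}{(n-1)!}.$$
Since $\lambda_i\,\partial e_s/\partial\lambda_i\le e_s$ and $\partial e_s/\partial\lambda_i\le e_{s-1}$, (2.4) gives $\|Y_s\|\le r\sqrt{e_se_{s-1}}$. Now use $X=\frac12\sum c_sY_s$, (2.1), the Schwarz inequality and $\Gamma(j+\frac12)\le j!\sqrt{\pi/(j+1)}$. We get
$$E\|X\|\le\frac{\sqrt\pi}{2\sqrt{d_0}}\sum_{s=1}^n\frac{n}{s^{1/2}(n-s+1)^{3/2}} .$$
The terms with $s\le n/2$ have sum at most $4$, and the others at most $3.7\sqrt n$. The bound follows.

When all degrees equal $d$, the order $d^{-1/2}$ cannot be improved by any method. Indeed, the balls of radius $\arcsin(2d)^{-1/2}$ about the $d^n$ solutions have total volume at most $2^{-n}$.

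**6. Small arc computation.** Corollary 5.1 gives no estimate of the step needed. To obtain one we return to the weights (3.5). In this section the system is scaled so that
$$(6.1)\qquad \sum_j\max_{\|z\|=1}|f_j(z)|^2\le1,$$
and all implied constants are absolute. By Kellogg's inequality [14], the $m$th derivative of $f_j$ at a unit vector has norm at most $d^m\max_{\|z\|=1}|f_j|$.

Divide $[0,T]$ into $l$ equal parts of length $h=T/l$. Euler's method for the flow of Theorem 4.1 is
$$(6.2)\qquad z^{(1)}=z^{(0)},\qquad z^{(m+1)}=\Big[\,z^{(m)}+\frac1m\,\Delta^{mh}(z^{(m)})\Big]\quad(1\le m<l).$$

For a $k\times(n+1)$ matrix $H$, let $\mathfrak m(H)$ be the vector of all its minors of orders $s=0,\dots,k$, each multiplied by $\sqrt{(n-s)!/n!}$. Put $Q(H)=\|\mathfrak m(H)\|^2$.

LEMMA 6.1. *With respect to the Frobenius norm, the first and second real derivatives of $\log Q$ are $O(\sqrt k)$ and $O(k)$, uniformly in $H$.*

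*Proof.* If $G$ has rank one, then
$$\|\mathfrak m(H+G)-\mathfrak m(H)\|\le\|G\|\,\|\mathfrak m(H)\| .$$
To see this, use unitary changes of basis to suppose that $G$ has one nonzero entry. Each minor containing that position changes by the entry times a minor of the next lower order, up to sign. These lower minors are distinct, and the weights do not increase with the order.

For general $G$, add the terms of its singular value decomposition one at a time. We obtain the same inequality with $\|G\|$ replaced by $\exp(\sqrt k\,\|G\|_F)-1$. Hence the holomorphic function
$$(G,G')\mapsto\mathfrak m(H+\bar G')^*\,\mathfrak m(H+G)/Q(H)$$
differs from $1$ by at most $e^{1/2}-1<1$ when $\|G\|_F,\|G'\|_F\le1/(4\sqrt k)$. It equals $Q(H+G)/Q(H)$ when $G'=\bar G$. Cauchy's estimates for its logarithm prove the lemma.

THEOREM 6.1. *There is an absolute constant $C_0$ with the following property. Suppose that $k\le n$, that (6.1) holds, that $T\ge1$ and $0<\delta<1$, and that*
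$$l\ge C_0\,n^3d^4T^4/\delta .$$
*Then the map $z^{(0)}\mapsto z^{(l)}$ defined by (6.2) is a diffeomorphism of $\mathbb P^n$. If $z^{(0)}$ has distribution $\mu$, the density of $z^{(l)}$ lies everywhere between $e^{-\delta}p_T$ and $e^\delta p_T$.*

*Proof.* 1. Regard $L$ as the $k\times(n+1)$ matrix with rows $d_j^{-1/2}f_j'(z)(I-zz^*)$, where $f_j'$ is the full row of partial derivatives. By the Cauchy-Binet formula, and by the differentiation in Lemma 2.1,
$$\log p_t=-t^2\|f\|^2+\log Q(tL),\qquad -2\operatorname{Re}(aW_t)=\frac{d}{dx}\log Q(tL+x\,ba)\Big|_{x=0}$$
for every row $a$, with $x$ real. At unit vectors the derivatives of order $m\le2$ of $f$ and $b$ are $O(d^m)$, and those of $L$ are $O(d^{m+1})$ in Frobenius norm.

Put $R=nTd^2$. By Lemma 6.1 and the chain rule, for $0\le t\le T$, the first and second derivatives of $\log p_t$ in $(t,z)$ are $O(R^2)$, and the derivative $W_t'$ in $z$ is $O(R)$. Also $\|W_t\|\le\frac12$ by (3.6).

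2. Fix $t\le T-h$. For $0\le x\le h$, put $y=z+xW_t(z)$ and $\Psi_x(z)=[y]$. The differential of $\Psi_x$ at $z$ is the real linear map
$$E(x):\ v\mapsto\frac1{\|y\|}\Big(I-\frac{yy^*}{\|y\|^2}\Big)(v+xW_t'v),\qquad v\in z^\perp .$$
By choice of $C_0$, the product $hR$ is as small as we please. The map $E(0)$ is isometric, and the first two derivatives of $E$ in $x$ are $O(R)$. Its real Gram matrix, of order $2n$, therefore stays near $I$ and has first and second derivatives $O(R)$ and $O(R^2)$.

It follows that $\Psi_x$ is a local diffeomorphism, and hence a diffeomorphism because $\mathbb P^n$ is compact and simply connected. It also follows that the second derivative in $x$ of $\log\operatorname{Jac}\Psi_x$ is $O(nR^2)$.

3. Consider
$$\Theta(x)=\log p_{t+x}(\Psi_xz)+\log\operatorname{Jac}\Psi_x(z)-\log p_t(z).$$
We have $\Theta(0)=0$. By Lemma 4.1,
$$\Theta'(0)=\frac{\partial\log p_t}{\partial t}+(\log p_t)'(W_t)+\operatorname{div}W_t=0 .$$
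Parts 1 and 2 give $\Theta''=O(nR^2)$, so $\Theta(h)=O(nR^2h^2)$. Add these estimates along the $l$ steps. If $\Psi$ is the composite map, then
$$\big|\log\big(p_T(\Psi z)\operatorname{Jac}\Psi(z)\big)\big|=O(n^3d^4T^4/l),$$
which is at most $\delta$ when $C_0$ is large. The density of $z^{(l)}$ at $\Psi z$ is $1/\operatorname{Jac}\Psi(z)$, and the theorem is proved.

COROLLARY 6.1. *Let $k=n$, let (6.1) hold, and let $0<\epsilon\le1$ and $0<\delta<\frac12$. Take*
$$T^2=2\epsilon^{-2}\log(2^n\mathscr D/\delta),\qquad l=\lceil C_0n^3d^4T^4/\delta\rceil,$$
*so that $l$ is bounded by a polynomial in $n,d,1/\epsilon,1/\delta$. Let $U$ be any connected component of $\{r<\epsilon\}$, and let $N(U)$ be the total multiplicity of the components of $Z$ in $U$. Then $N(U)\ge1$ and, for a random starting point,*
$$(6.3)\qquad (1-2\delta)\frac{N(U)}{\mathscr D}\le\operatorname{Prob}\big(z^{(l)}\in U\big)\le(1+2\delta)\frac{N(U)}{\mathscr D}.$$

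*Proof.* By (3.2), a convergent trajectory of Theorem 4.1 that lies in $U$ at time $T$ has its limit in $U$. Thus
$$0<\int_Up_T\,d\mu\le\mu_\infty(U)=N(U)/\mathscr D,$$
and $N(U)\ge1$. The nonnegative differences $\mu_\infty(U)-\int_Up_T\,d\mu$, summed over all $U$, give $\int_{r\ge\epsilon}p_T\,d\mu$. By (4.3) this is at most $2^ne^{-T^2\epsilon^2/2}=\delta/\mathscr D$. Hence $\int_Up_T\,d\mu\ge(1-\delta)N(U)/\mathscr D$, and Theorem 6.1 yields (6.3).

NOTE 6.1. Under the same hypotheses, the computation can be finished by Newton's method. Let $\zeta$ be a simple solution with $\|J(\zeta)^{-1}\|\le\kappa$, where $\kappa\ge1$. By [4, Chapter 14], there is an absolute constant $0<a_0\le\frac12$ such that the projective Newton method converges quadratically to $\zeta$ from $[\zeta+w]$ whenever $\gamma\|w\|\le a_0$. Here $\gamma$ is the larger of $1$ and $\sup_{m\ge2}\|J(\zeta)^{-1}f^{(m)}(\zeta)/m!\|^{1/(m-1)}$, so $\gamma\le\kappa d^2$.

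For $\|w\|\le a_0/(\kappa d^2)$, Taylor's formula gives $\|f(\zeta+w)\|\ge\|w\|/(2\kappa)$, and hence $r([\zeta+w])\ge\|w\|/(4\kappa\sqrt d)$. If $\epsilon=a_0/(4\kappa^2d^{5/2})$, the component $U$ containing $\zeta$ therefore lies in this ball, and $N(U)=1$. Thus, after a number of steps polynomial in $n,d,\kappa,1/\delta$, each such solution is located with probability at least $(1-2\delta)/\mathscr D$. No condition is imposed on the other solutions.
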